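\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\J}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
\Large\bf Sharp iteration bounds for soft thresholding and projected gradient
methods in $\alpha\ell_1-\beta\ell_2$ sparsity regularization
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract.} Ding and Han introduced two projected gradient (PG) methods on an
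$\ell_1$-ball in order to accelerate the soft thresholding (ST) algorithm for
$\alpha\ell_1-\beta\ell_2$ regularization. We show that in the worst case the comparison is
reversed. Let $\alpha>\beta$, let the operator and the data be bounded, and let the initial
value of the functional lie a fixed amount below its value at the origin. Then ST finds an
$\eps$-stationary point in $O(\eps^{-1})$ iterations, with a constant independent of the
dimension. This improves the usual non-convex bound $O(\eps^{-2})$ and is sharp. In contrast,
for all $\alpha\ge\beta>0$ we construct uniformly bounded problems and starting points for
which both PG methods need $\Omega(\eps^{-2})$ iterations to become $\eps$-stationary on the
ball, even with the exact radius. This exponent is also sharp. In these problems the
regularization functional has only one stationary point, and ST converges to it linearly from
the same start.
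\end{quote}

\section{Introduction}

The subject of this paper is the cost of computing a sparse solution of a linear operator
equation
\begin{equation}
Ax=y,
\end{equation}
where $A$ is a bounded operator from $\ell_2$ or $\R^n$ into a Hilbert space, and only data
$y^\delta$ with $\|y^\delta-y\|\le\delta$ are available. We write $\|\cdot\|$ for Hilbert norms
and $\|\cdot\|_1$ for the $\ell_1$-norm. In $\alpha\ell_1-\beta\ell_2$ regularization
(\cite{DH19,YLHX15}) one minimizes
\begin{equation}\label{eq:J}
\J(x)=\D(x)+\alpha\|x\|_1,\qquad \D(x)=\tfrac12\|Ax-y^\delta\|^2-\beta\|x\|,
\qquad \alpha\ge\beta\ge0.
\end{equation}
For $x\ne0$ we have $\nabla\D(x)=A^*(Ax-y^\delta)-\beta x/\|x\|$. Let $\mathbb S_a$ denote soft
thresholding at level $a$. The ST algorithm of \cite{DH19} is
\begin{equation}\label{eq:ST}
z^k=\mathbb S_{\alpha/\lambda}\big(x^k-\lambda^{-1}\nabla\D(x^k)\big),\qquad
x^{k+1}=x^k+s^k(z^k-x^k),\quad s^k\in[0,1].
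\end{equation}

To speed it up, Ding and Han \cite{DH20} followed Daubechies, Fornasier and Loris \cite{DFL08}
and replaced the $\ell_1$ penalty by a constraint:
\begin{equation}\label{eq:C}
\min\D(x)\quad\text{subject to}\quad x\in B_R=\{x:\|x\|_1\le R\}.
\end{equation}
The intended radius is $R=\|x^*\|_1$, where $x^*$ minimizes $\J$. We call it the \emph{exact
radius}. With $\mathbb P_R$ the projection onto $B_R$, their first method, PG-GCGM, is
\begin{equation}\label{eq:GCGM}
z^k=\mathbb P_R\big(x^k-\lambda^{-1}\nabla\D(x^k)\big),\qquad
x^{k+1}=x^k+s^k(z^k-x^k),\quad s^k\in[0,1].
\end{equation}
Their second method, PG-SF, minimizes a surrogate function:
\begin{equation}\label{eq:SF}
x^{k+1}\in\arg\min_{x\in B_R}
\Big\{\D(x)-\tfrac12\|A(x-x^k)\|^2+\tfrac\lambda2\|x-x^k\|^2\Big\}.
\end{equation}
Both are much faster than ST in the experiments of \cite{DH20}. The theory there gives square
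summable steps and subsequential convergence of PG-SF in $\R^n$. We ask how far this theory can
be improved, and in particular whether the acceleration can be guaranteed.

\subsection{Some known iteration bounds}

For $\beta=0$ the two formulations are convex. Soft thresholding (\cite{DDD04}) and projected
gradients (\cite{DFL08}) then both reach an $\eps$-stationary point in $O(\eps^{-1})$
iterations, independently of the dimension; see \cite[Chapter 10]{B17}. Soft thresholding
eventually acts on finitely many coordinates and converges linearly, with constants that depend
on the individual problem (\cite{BL08,GRV20}).

For $\beta>0$, descent algorithms are studied in \cite{DH19,HWY26,LY18,WCP18,YLHX15}. A
sufficient decrease estimate such as \cite[Lemma 4.7]{DH20} gives the bound $O(\eps^{-2})$. We
know of no better dimension-free bound for general $A$. For an individual problem in $\R^n$,
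better asymptotic rates follow from the Kurdyka--\L ojasiewicz inequality (\cite{WCP18}). See
also \cite{J23} for the rate $o(1/k)$ of the smallest gradient norm of a fixed definable
function, and \cite{DK21} for bounds on gradient trajectories of polynomials in terms of the
degree and the dimension.

The exponent $2$ cannot be improved for general smooth non-convex functions
(\cite{CDHS20,CGT10}); see \cite{X26} for constrained problems with higher smoothness. Those
results concern large classes of objectives. They do not decide the question for \eqref{eq:J} or
\eqref{eq:C}, where only $A$ and $y^\delta$ can be chosen. Indeed, we shall find different
exponents for these two problems.

\subsection{Contribution and organization}

We prove three results. Each method is measured by the stationarity residual of the problem
that it is designed to solve.

First, suppose that $\|A\|$ and $\|y^\delta\|$ are bounded and that $\J(x^0)\le\J(0)-\sigma$ for
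a fixed $\sigma>0$. If $\alpha>\beta$, then all but $O(\eps^{-1})$ of the ST points $z^k$ are
$\eps$-stationary, uniformly in the dimension. The same holds for $\alpha=\beta$, given a bound
on $\|z^k\|_1$. The order $\eps^{-1}$ is attained (Theorems \ref{thm:upper} and
\ref{thm:sharp}). The main step is to show that all almost stationary points in the relevant
level set are supported in one common set of bounded size.

Second, for all $\alpha\ge\beta>0$ there are problems and starting points, subject to the same
bounds, for which both PG methods need $\Omega(\eps^{-2})$ iterations with the exact radius.
From the same start ST needs $O(\log(1/\eps))$ iterations (Theorem \ref{thm:lower}). The lower
bound holds for every sequence in $B_R$ that satisfies a fixed sufficient decrease condition.
Thus the exponent that follows from \cite[Lemma 4.7]{DH20} is the best possible one, however
small $\beta/\alpha>0$ is.

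Third, there is a single problem in $\ell_2$, with a non-compact operator, for which the PG
residuals are at least $k^{-1/2-o(1)}$ (Theorem \ref{thm:l2}). As a by-product, the convergence
theorem of \cite{DH20} does not extend to all bounded operators on $\ell_2$. That extension was
left open in \cite[Remark 4.11]{DH20}.

The reason for the difference is the following. ST always uses the threshold
$\alpha\ge\beta$, which removes components that are not supported by the data. In the PG methods
the threshold is a Lagrange multiplier, and it can fall below $\beta$. Part of the $\ell_1$-mass
can then sustain itself and drift through arbitrarily many coordinates.

These are worst-case statements. The constant in the first result is very large, and the
starting points in the second lie in a fixed neighbourhood of a particular point. The results
do not contradict the experiments in \cite{DH20}.

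Section \ref{sec:pre} contains the definitions and standard estimates. The ST algorithm is
treated in Section \ref{sec:ST}, and the PG methods in Section \ref{sec:PG}.

\section{Preliminaries}\label{sec:pre}

For $x\in B_R$ let $N_R(x)=\{\xi\in\ell_2:\ip{\xi}{x'-x}\le0\text{ for all }x'\in B_R\}$.
Every $\xi\in N_R(x)$ satisfies $\ip{\xi}{x}\ge R\|\xi\|_\infty$, and hence
\begin{equation}\label{eq:normal}
\xi_i=\|\xi\|_\infty\operatorname{sign}x_i\qquad\text{whenever }x_i\ne0.
\end{equation}

\begin{definition}
The residuals of \eqref{eq:J} and \eqref{eq:C} at $x\ne0$ are
\[
\res_\alpha(x)=\dist\big(0,\nabla\D(x)+\alpha\,\partial\|x\|_1\big),\qquad
\res_R(x)=\dist\big(0,\nabla\D(x)+N_R(x)\big).
\]
A nonzero point is $\eps$-stationary if its residual is at most $\eps$, and stationary if its
residual is zero.
\end{definition}

\begin{assumption}\label{ass}
We have $\alpha>0$, $\|A\|^2\le L$, $\|y^\delta\|\le H$, and $\J(x^0)\le\J(0)-\sigma$ with
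$\sigma>0$. In addition:

{\rm (A1)} For ST, $\lambda\ge L$ and $\J(x^{k+1})\le\J(z^k)$.

{\rm (A2)} For PG-GCGM, $\lambda\ge L$ and $x^0\in B_R$. The steps $s^k\in[0,1]$ are arbitrary.

{\rm (A3)} For PG-SF, $\lambda\ge2L$ and $x^0\in B_R$.
\end{assumption}

The second condition in (A1) holds for $s^k=1$ and for the exact line search of \cite{DH19}.
The bound on $\lambda$ in (A3) follows from \cite[Assumption 4.6]{DH20}.

The minimum in \eqref{eq:SF} is attained in $\ell_2$ as well. The surrogate depends on $x$ only
through $\|x\|$ and one inner product $\ip{x}{f}$. We may therefore arrange the $|x_i|$ in the
same decreasing order as the $|f_i|$, and such $x$ form a compact subset of $B_R$.

The next lemma is standard; compare \cite[Lemma 4.7]{DH20}.

\begin{lemma}\label{lem:descent}
Let Assumption \ref{ass} hold, and put $\Lambda=2\lambda+2\beta(\sqrt LH+\beta)/\sigma$.

{\rm (i)} ST satisfies $\J(z^k)\le\J(x^k)-\frac\lambda2\|z^k-x^k\|^2$ and
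$\res_\alpha(z^k)\le\Lambda\|z^k-x^k\|$.

{\rm (ii)} Both PG methods satisfy $\D(x^{k+1})\le\D(x^k)-\frac\lambda4\|x^{k+1}-x^k\|^2$.

{\rm (iii)} PG-SF, and PG-GCGM with $s^k=1$, satisfy
$\sum_{k\ge1}\res_R(x^k)^2\le4\Lambda^2(H^2/2+\beta R)/\lambda$. In particular, they find an
$\eps$-stationary point of \eqref{eq:C} in $O(\eps^{-2})$ iterations.
\end{lemma}

\begin{proof}
Since $-\beta\|\cdot\|$ is concave,
\[
\D(x')\le\D(x)+\ip{\nabla\D(x)}{x'-x}+\tfrac L2\|x'-x\|^2 .
\]
With $d=z^k-x^k$, the optimality condition for $z^k$ gives
$\ip{\nabla\D(x^k)}{d}+\alpha\|z^k\|_1-\alpha\|x^k\|_1\le-\lambda\|d\|^2$ for ST, and
$\ip{\nabla\D(x^k)}{d}\le-\lambda\|d\|^2$ for PG-GCGM. The decrease estimates for these two
methods follow. For PG-SF, compare $x^{k+1}$ with $x^k$ in \eqref{eq:SF}.

By induction all points produced satisfy $\D(x)\le\D(0)-\sigma$, and so
$\|x\|\ge\sigma/(\sqrt LH+\beta)$. The optimality conditions and the inequality
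$\|x/\|x\|-x'/\|x'\|\|\le2\|x-x'\|/\|x\|$ now bound the residual at the new point by $\Lambda$
times the length of the step. Summing, and using $\D\ge-\beta R$ on $B_R$, we obtain (iii).
\end{proof}

Finally, we recall Yomdin's quantitative Sard theorem for polynomials (\cite{Y83}; see also
\cite[Chapter 1]{YC04}).

\begin{lemma}\label{lem:yomdin}
Let $P$ be a real polynomial of degree at most $d$ on $\R^n$, and let $\rho,\eps>0$. The set
$\{P(x):\|x\|\le\rho,\ \|\nabla P(x)\|\le\eps\}$ can be covered by $N(n,d)$ intervals of length
$\rho\eps$, where $N(n,d)$ depends only on $n$ and $d$.
\end{lemma}

\section{The soft thresholding algorithm}\label{sec:ST}

In this section $\alpha>0$, $\alpha\ge\beta\ge0$, $\|A\|^2\le L$ and $\|y^\delta\|\le H$. For
$\rho,\sigma>0$ we set
\[
X=\{x:\|x\|_1\le\rho,\ \J(x)\le\J(0)-\sigma\},\qquad
\chi=\frac{\sigma}{2\sqrt LH\rho},\qquad
\theta=\min\Big\{\frac{\sigma}{2\rho},\frac{\alpha\chi^2}{10}\Big\}.
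\]

\subsection{Localization of almost stationary points}

Each stationary point of $\J$ is sparse. We need more, namely a bound for the union of the
supports of all almost stationary points.

\begin{lemma}\label{lem:loc}
There is an index set $W$, of cardinality bounded in terms of $\alpha,L,H,\rho,\sigma$ alone,
which contains the support of every $x\in X$ with $\res_\alpha(x)\le\theta$.
\end{lemma}

\begin{proof}
Put $G=A^*A$ and $a=A^*y^\delta$. Call two indices $i,j$ adjacent if $|G_{ij}|>\theta/\rho$.
Each column of $G$ has norm at most $L$, so each index has at most $(L\rho/\theta)^2$
neighbours. Let $W_0=\{i:|a_i|>\theta\}$, so that $|W_0|\le LH^2/\theta^2$. Let $W_l$ consist of
$W_{l-1}$ and all its neighbours. We take $W=W_{l_0}$ with $l_0=\lceil L\rho/\theta\rceil$. Then
\[
|W|\le\frac{LH^2}{\theta^2}\Big(1+\frac{L^2\rho^2}{\theta^2}\Big)^{l_0}.
\]

Let $x\in X$ and $\res_\alpha(x)\le\theta$. The layers $W_l\setminus W_{l-1}$,
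$1\le l\le l_0$, are disjoint. On one of them the $\ell_1$-norm of $x$ is therefore at most
$\rho/l_0\le\theta/L$. Fix this $l$, and write $x=u+w$, where $u$ is the restriction of $x$ to
$W_l$. An index $i\notin W_l$ has no neighbour in $W_{l-1}$. Hence
\begin{equation}\label{eq:outside}
|(Gu-a)_i|\le\frac\theta\rho\,\rho+L\,\frac\theta L+\theta=3\theta\qquad(i\notin W_l).
\end{equation}

Next, $\J(x)\le\J(0)-\sigma$ implies $\sigma\le\ip{a}{x}\le\sqrt LH\|u\|+\theta\rho$. Thus
$\|u\|\ge\chi\rho\ge\chi\|x\|$, and $\|w\|\le(1-\chi^2/2)\|x\|$. Since $\beta\le\alpha$,
\begin{equation}\label{eq:gap}
\alpha\|w\|_1-\beta\frac{\|w\|^2}{\|x\|}\ge\frac{\alpha\chi^2}{2}\|w\|_1\ge5\theta\|w\|_1 .
\end{equation}
Choose $e\in\nabla\D(x)+\alpha\,\partial\|x\|_1$ with $\|e\|\le\theta$. By \eqref{eq:outside}
and \eqref{eq:gap},
\[
\theta\|w\|_1\ge\ip{e}{w}
=\ip{Gu-a}{w}+\|Aw\|^2+\alpha\|w\|_1-\beta\frac{\|w\|^2}{\|x\|}\ge2\theta\|w\|_1 .
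\]
Therefore $w=0$.
\end{proof}

\begin{lemma}\label{lem:values}
There is a number $N$, depending only on $\alpha,L,H,\rho,\sigma$, such that for
$0<\eps\le\theta$ the set $\{\J(x):x\in X,\ \res_\alpha(x)\le\eps\}$ can be covered by $N$
intervals of length $2\rho\eps$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:loc}, the points in question have at most $3^{|W|}$ sign patterns. Fix one
pattern $s$, with support $S$. On $\R^S\times\R^S\times\R$ consider the cubic polynomial
\[
P(x,v,m)=\tfrac12\|Ax-y^\delta\|^2+\alpha\ip{s}{x}-\frac\beta\rho\ip{v}{x}
+\frac{\beta m}{2\rho^2}\big(\|v\|^2-\rho^2\big).
\]
Let $x\in X$ have the pattern $s$ and satisfy $\res_\alpha(x)\le\eps$. The point
$(x,\rho x/\|x\|,\|x\|)$ has norm at most $2\rho$. At this point $P=\J(x)$, the derivatives in
$v$ and $m$ vanish, and $\|\nabla_xP\|\le\eps$. Now apply Lemma \ref{lem:yomdin}.
\end{proof}

\subsection{The number of iterations}

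\begin{theorem}\label{thm:upper}{\rm(Upper bound for ST)}
Let Assumption \ref{ass} hold, and suppose that $\|z^k\|_1\le\rho$ for all $k$. If
$\alpha>\beta$, this is automatic with $\rho=H^2/(2(\alpha-\beta))$. Then
\[
\#\{k:\res_\alpha(z^k)>\eps\}\le C/\eps\qquad(0<\eps\le1),
\]
where $C$ depends only on $\alpha,\beta,\lambda,L,H,\sigma,\rho$.
\end{theorem}

\begin{proof}
The statement about $\rho$ follows from $(\alpha-\beta)\|z^k\|_1\le\J(z^k)\le H^2/2$. Put
$z^{-1}=x^0$ and $b=\lambda/(2\Lambda^2)$. By (A1) and Lemma \ref{lem:descent}, $z^k\in X$ and
\begin{equation}\label{eq:sd}
\J(z^k)\le\J(z^{k-1})-b\res_\alpha(z^k)^2\qquad(k\ge0).
\end{equation}
Since $\J\ge0$, at most $H^2/(2b\theta^2)$ indices have a residual larger than $\theta$.

For $i\ge1$ put $\eps_i=2^{-i}\theta$, and consider the indices with
$\eps_i<\res_\alpha(z^k)\le2\eps_i$. By \eqref{eq:sd}, their values $\J(z^k)$ differ pairwise by
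at least $b\eps_i^2$. By Lemma \ref{lem:values}, these values lie in $N$ intervals of length
$4\rho\eps_i$. The number of such indices is therefore at most
\[
N\Big(1+\frac{4\rho}{b\eps_i}\Big)\le\frac{N(\theta+4\rho/b)}{\eps_i}.
\]
Only those $i$ with $2\eps_i>\eps$ contribute, and for them $\sum_i1/\eps_i\le4/\eps$.
\end{proof}

\begin{theorem}\label{thm:sharp}{\rm(Lower bound for ST)}
Let $\alpha\ge\beta>0$. For every sufficiently small $\eps$ there are a problem in $\R^3$ and a
point $x^0$, with $L,H,\sigma,\rho$ independent of $\eps$, such that every ST sequence
satisfying {\rm (A1)} has $\res_\alpha(x^k)>\eps$ and $\res_\alpha(z^k)>\eps$ for
$k+1\le\lambda/(2\eps)$.
\end{theorem}

\begin{proof}
Let $t=\beta/13$, let $h=(1,1,1)/\sqrt3$, and let $e\perp h$ be a unit vector. Take an
invertible matrix $A$ and data $y^\delta$ with
\[
A^*A=t(I+hh^T),\qquad A^*y^\delta=(\sqrt3\alpha+12t)h+2\eps e .
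\]
Then $L=2t$. Write $x=\xi h+u$ with $u\perp h$. Up to an additive constant,
\[
\J(x)=\tfrac t2(\|x\|-13)^2+\tfrac t2(\xi-12)^2+\alpha\sum_i(|x_i|-x_i)-2\eps\ip{e}{u}.
\]
For $\eps=0$ the minimizers form the circle $\xi=12$, $\|u\|=5$, which lies in the open
positive orthant. Choose $x^0$ on this circle with $u^0\perp e$. Then $\J(0)-\J(x^0)=313t/2$.
As $\eps\to0$, the set $\{\J\le\J(x^0)\}$ lies in arbitrarily small neighbourhoods of the
circle. So for small $\eps$ all $x^k$ and $z^k$ are bounded, have positive entries, and satisfy
$\|u\|\ge4$.

Thresholding therefore subtracts a multiple of $h$. The $u$-component of $x^k+s(z^k-x^k)$ is
\[
\Big(1+\frac s\lambda\Big(\frac{\beta}{\|x^k\|}-t\Big)\Big)u^k+\frac{2s\eps}{\lambda}e .
\]
The coefficient of $u^k$ is at least $1/2$, so one step turns the direction of $u$ by at most
$\arcsin(\eps/\lambda)\le\pi\eps/(2\lambda)$. For $k+1\le\lambda/(2\eps)$ the total turn is at
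most $\pi/4$. The component of $\nabla\J$ orthogonal to $h$ and $u$ then has modulus at least
$2\eps\cos(\pi/4)>\eps$.
\end{proof}

\begin{remark}\rm
The proof of Theorem \ref{thm:upper} uses only \eqref{eq:sd} and $z^k\in X$. It applies to any
method for \eqref{eq:J} with these two properties.
\end{remark}

\section{The projected gradient methods}\label{sec:PG}

Fix $\alpha\ge\beta>0$ and $\nu>0$. We consider all sequences in $B_R$ that satisfy
\begin{equation}\label{eq:dec}
\D(x^{k+1})\le\D(x^k)-\nu\|A\|^2\|x^{k+1}-x^k\|^2 .
\end{equation}
By Lemma \ref{lem:descent}, both PG methods satisfy \eqref{eq:dec} with $\nu=1/4$.

Multiplying $x,y^\delta,\alpha,\beta$ by a common factor multiplies both residuals by that
factor. We may thus assume that $\alpha=1$ and $\beta=\eta\in(0,1]$. Put
\[
\gamma=\eta/20,\qquad t=\eta/15,\qquad \mu=t\gamma/8,\qquad r=\mu/5000 .
\]
The unknown will be $x=(u,w)$. The part $u\in\R^6$ determines the minimizer of $\J$. It also
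has a second state, which is stable for the small threshold $\mu$ and uses less than the full
$\ell_1$-mass $R$. The remaining mass will travel along the coordinates of $w$.

\subsection{A problem in six variables}

Let $b_0=4+\gamma^2/4-\gamma/8\in(3.99,4)$, and define
\begin{align*}
\bar u&=(2,\,b_0,\,0,\,\gamma/4,\,10,\,10), & d&=(-2,\,1,\,1,\,-\gamma,\,0,\,0),\\
\bar s&=(1,\,1,\,\gamma,\,1,\,1,\,1), & g&=(0,\,0,\,0,\,0,\,1,\,-1)/\sqrt2 .
\end{align*}
Let $\Pi$ be the orthogonal projection onto $\{d,g\}^\perp$. We have
$\ip{\bar u}{d}=-\gamma/8$ and $\ip{\bar s}{d}=-1$. Hence $q=t\bar u-\mu\bar s$ satisfies
$\Pi q=q$. Also $0.9\eta\le\|q\|\le\eta$. For $z\in\R$ put $u(z)=\bar u+zd$. Then
\begin{equation}\label{eq:numbers}
219<\|\bar u\|^2<220.1,\qquad \|u(1)\|>15,\qquad \|u(1)\|_1=\|\bar u\|_1+\gamma/2<27 .
\end{equation}
For a large parameter $L$, let
\[
A_0=\sqrt L\,\Pi+\sqrt t\,gg^T,\qquad y_0=\sqrt L\,(\Pi\bar u-q/L).
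\]
Denote the corresponding functional \eqref{eq:J} by $\J_0$. Its quadratic part is
\begin{equation}\label{eq:core}
\tfrac12\|A_0u-y_0\|^2=\tfrac L2\|\Pi(u-\bar u)\|^2+\ip{q}{u-\bar u}
+\tfrac t2\ip{g}{u}^2+\tfrac{1}{2L}\|q\|^2 .
\end{equation}

\begin{lemma}\label{lem:core}
For large $L$, the functional $\J_0$ is coercive and has exactly one stationary point $u^*$.
This point is its minimizer, and $u^*\to u(1)$ as $L\to\infty$. Moreover,
$\J_0(u)-\J_0(u^*)\le C\res_\alpha(u)^2$ on $\{\J_0\le30\}$, with $C=C(\eta,L)$.
\end{lemma}

\begin{proof}
The kernel of $A_0$ is spanned by $d$, and $\|d\|_1>\eta\|d\|$. Hence $\J_0$ is coercive. For
large $L$ we have $\J_0(\bar u)<30<\J_0(0)$, so a minimizer exists and is stationary.

Let $u$ be any stationary point, with subgradient $s\in\partial\|u\|_1$. Applying $\Pi$ to the
stationarity equation gives $u=u(z)+\zeta g+O(1/L)$ for some $z$, where $\zeta=\ip{g}{u}$.
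Taking inner products with $d$ and $g$ gives
\begin{equation}\label{eq:dg}
\ip{s}{d}=\psi(u):=\eta\frac{\ip{u}{d}}{\|u\|},\qquad
\Big(\frac{\eta}{\|u\|}-t\Big)\zeta=\ip{s}{g}.
\end{equation}
Since $\zeta\ip{s}{g}=\frac12(u_5-u_6)(s_5-s_6)\ge0$, we obtain
\begin{equation}\label{eq:alt}
\zeta=0\quad\text{or}\quad\|u\|\le15 .
\end{equation}
Also $|\psi|\le\|d\|<3$, while $|\ip{s}{d}|\ge4-\gamma$ if $|z|\ge5$ and $L$ is large. So the
stationary points remain bounded as $L\to\infty$.

Every limit point has the form $u=u(z)+\zeta g$, and it satisfies \eqref{eq:dg} and
\eqref{eq:alt} for some $s\in\partial\|u\|_1$. For such a point $\|u\|\ge14$ and
$\ip{u}{d}=(6+\gamma^2)z-\gamma/8$. Moreover, $\ip{s}{d}$ is a subgradient of
\[
z\mapsto|2-2z|+|b_0+z|+|z|+\gamma|z-1/4| .
\]
This gives the following bounds.
\[
\begin{array}{lll}
z<-b_0\text{ or }z>1:\quad & |\ip{s}{d}|=4+\gamma,\quad & |\psi|<3;\\
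-b_0\le z<0: & \ip{s}{d}\le-2, & \psi\ge-25/14;\\
0\le z<1/4: & \ip{s}{d}\le-\gamma, & \psi\ge-\gamma/112;\\
1/4\le z<1: & \ip{s}{d}\le\gamma, & \psi\ge\eta/16 .
\end{array}
\]
The last line uses $\|u\|\le16$, which follows from \eqref{eq:alt}. Each case contradicts
\eqref{eq:dg}. Thus $z=1$, and then $\zeta=0$ by \eqref{eq:numbers} and \eqref{eq:alt}. So all
stationary points tend to $u(1)$.

Choose a small open ball $U$ around $u(1)$, independent of $L$, on which the signs of
$u_2,\dots,u_6$ are constant, $\|u\|\ge r_0>15$, and $\eta/3<\psi<\eta/2$. If $u\in U$ and
$u_1\ne0$, then $\ip{s}{d}\in\{\gamma,4+\gamma\}$, and so $\res_\alpha(u)\ge\eta/12$.

On $U\cap\{u_1=0\}$ the functional $\J_0$ is smooth, and its Hessian is at least
$L\Pi+tgg^T-(\eta/r_0)I$. Since $d_1\ne0$ and $t>\eta/r_0$, this form is positive definite on
$\{u_1=0\}$ for large $L$. Strong convexity gives the uniqueness of $u^*$, and it gives the
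asserted inequality on $U\cap\{u_1=0\}$. On the compact set $\{\J_0\le30\}\setminus U$ the
residual is lower semi-continuous and positive, hence bounded away from zero. This proves the
inequality at all remaining points.
\end{proof}

We now fix a large $L$ and put
\[
R=\|u^*\|_1,\qquad m=R-\|\bar u\|_1,\qquad \kappa=\mu/m .
\]
By \eqref{eq:numbers}, $m\to\gamma/2$ and $\kappa\to t/4$ as $L\to\infty$. We may therefore
require that
\begin{equation}\label{eq:L}
R\le27,\quad \frac\gamma3\le m\le\gamma,\quad \kappa\le0.26\,t,\quad \J_0(0)\ge31,\quad
L\ge\max\Big\{1216,\frac{116}{\nu r^2}\Big\}.
\end{equation}

\subsection{A long curve of almost stationary points}

Let $w\in\R^n$ with $n\ge4$, or let $w\in\ell_2$, in which case we put $n=\infty$. Take numbers
$p_1\ge p_2\ge\dots>0$ with $\sum_{i<n}p_i\le1$, and a parameter $0<\tau\le1/100$. Define weights
\[
\omega_1=1,\qquad \omega_{i+1}=(1+\tau p_i/2)\,\omega_i ,
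\]
so that $1\le\omega_i\le1+\tau$. Let $T$ and $T^\omega$ be the tridiagonal matrices with entries
$T_{il}=1$ and $T^\omega_{il}=\omega_i\omega_l$ for $|i-l|\le1$. The form $\ip{Tw}{w}$ is a
quadratic form of Motzkin--Straus type (\cite{MS65}) for a path. It is constant along a chain
of edges of the simplex, and the weights give this chain a small slope.

By \eqref{eq:L}, $\kappa\|T^\omega\|\le4t/5$. Our problem is
\begin{equation}\label{eq:problem}
A(u,w)=\big(A_0u,\ (tI-\kappa T^\omega)^{1/2}w\big),\qquad y^\delta=(y_0,0).
\end{equation}
Then $\|A\|^2=L$. From now on, $c$ and $C$ denote positive constants that depend only on $\eta$
and $\nu$. In particular, they do not depend on $n$ or on $(p_i)$.

\begin{lemma}\label{lem:easy}
The only stationary point of $\J$ is its minimizer $x^*=(u^*,0)$, so $R$ is the exact radius.
On $\{\J\le30\}$ we have $\|x\|_1\le C$ and $\J(x)-\J(x^*)\le C\res_\alpha(x)^2$.
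\end{lemma}

\begin{proof}
Since $\|x\|\le\|u\|+\|w\|_1$, we have $\J(x)\ge\J_0(u)+\frac{t}{10}\|w\|^2$. So $x^*$ is the
minimizer. On $\{\J\le30\}$ it follows that $c\le\|u\|\le\|x\|\le C$, and then
$\|x\|_1\le30+\|x\|\le C$.

Every $e\in\nabla\D(x)+\partial\|x\|_1$ satisfies
\[
\ip{e}{(0,w)}\ge\tfrac t5\|w\|^2+\|w\|\Big(1-\frac{\|w\|}{\|x\|}\Big).
\]
Thus a point with $w\ne0$ is not stationary, and its residual is at least $c$ if $\J(x)\le30$.
For $w=0$ we apply Lemma \ref{lem:core}.
\end{proof}

We turn to the constrained problem. Let $\Gamma$ be the set of points $(\bar u+\zeta g,w)$ such
that
\[
w\ge0,\quad \|w\|_1=m,\quad \operatorname{supp}w\subset\{i,i+1\}\text{ for some }i<n,\quad
\zeta=\big(225-\|\bar u\|^2-\|w\|^2\big)^{1/2}.
\]
On $\Gamma$ we have $2<\zeta<3$, $\|x\|=15$ and $\|x\|_1=R$. Put
\[
\Gamma_r=\{x\in B_R:\dist(x,\Gamma)\le r\}.
\]
For $x\in\Gamma_r$ write $u=\bar u+\zeta g+v$ with $v\perp g$. Then $\|v\|\le r$, $\zeta\ge1$,
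$u_i>0$ for $i\ne3$, and $\|w\|_1\le m+3r\le1/2$.

Let $j(x)$ be the first index at which $w$ is largest. Note that $r\le m/32$ and
$w_{j(x)}\ge m/2-r$. Every index with $w_i>r$ lies in the support of the $w$-part of a nearest
point of $\Gamma$. Consequently,
\begin{equation}\label{eq:j}
x,x'\in\Gamma_r,\quad\|x-x'\|\le r\quad\Longrightarrow\quad|j(x)-j(x')|\le1 .
\end{equation}

Let $\D_1$ be the functional $\D$ with $T^\omega$ replaced by $T$. Then $|\D-\D_1|\le\tau$ on
$\Gamma_r$. The next lemma will confine descent sequences to $\Gamma_r$.

\begin{lemma}\label{lem:growth}
The functional $\D_1$ has a constant value $D_0$ on $\Gamma$. There is $c_0=c_0(\eta,\nu)>0$
such that $\D_1(x)\ge D_0+c_0\dist(x,\Gamma)^2$ for $x\in\Gamma_r$.
\end{lemma}

\begin{proof}
Put $M=\|w\|_1$, $S=R-\|x\|_1\in[0,5r]$, and
\begin{equation}\label{eq:E}
E=M^2-\ip{Tw}{w}=\sum_{|i-l|\ge2}|w_iw_l|+2\sum_{|i-l|=1}\max\{-w_iw_l,0\}.
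\end{equation}
We use \eqref{eq:core}, the relations $q=t\bar u-\mu\bar s$ and $\mu=\kappa m$, and the
identities
\begin{align*}
-\eta\|x\|&=\tfrac t2(\|x\|-15)^2-\tfrac t2\big(\|\bar u+v\|^2+\zeta^2+\|w\|^2+225\big),\\
-\ip{\bar s}{v}&=S+(M-m)+(|v_3|-\gamma v_3).
\end{align*}
They give, with a constant $D_0$,
\begin{equation}\label{eq:identity}
\begin{split}
\D_1(x)-D_0={}&\tfrac L2\|\Pi v\|^2+\mu(|v_3|-\gamma v_3)+\mu S\\
&-\tfrac t2\|v\|^2-\tfrac\kappa2(M-m)^2+\tfrac\kappa2E+\tfrac t2(\|x\|-15)^2 .
\end{split}
\end{equation}
All terms on the right vanish on $\Gamma$.

Since $v-\Pi v$ is a multiple of $d$ and $d_3=1$, we have $\|v\|\le4(\|\Pi v\|+|v_3|)$. Also
$|M-m|\le S+3\|v\|$. Hence
\[
\|v\|^2+(M-m)^2\le608\big(\|\Pi v\|^2+v_3^2+S^2\big).
\]
As $L\ge1216$, $|v_3|\le\mu/5000$ and $S\le\mu/1000$, this is at most the first line on the
right of \eqref{eq:identity}. Therefore
\[
\D_1(x)-D_0\ge\tfrac\kappa2\,\Theta,\qquad \Theta:=\|v\|^2+(M-m)^2+E+(\|x\|-15)^2 .
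\]

It remains to show that $\dist(x,\Gamma)\le C\sqrt\Theta$. Let $j=j(x)$, so that $w_j\ge m/4$.
By \eqref{eq:E}, the entries of $w$ at distance at least $2$ from $j$, together with any negative
entries at $j\pm1$, have $\ell_1$-norm at most $2E/m$. The smaller of $|w_{j-1}|$ and
$|w_{j+1}|$ is at most $\sqrt E$, where a missing entry counts as zero. Delete all these
entries, and rescale what remains to have $\ell_1$-norm $m$. Since $E\le1$, the resulting vector
$w'$ satisfies $\|w-w'\|\le C\sqrt\Theta$. It is the $w$-part of a point
$(\bar u+\zeta'g,w')\in\Gamma$. Comparing the squared norms of this point and of $x$ gives
$|\zeta^2-\zeta'^2|\le C\sqrt\Theta$. As $\zeta,\zeta'\ge1$, we get
$|\zeta-\zeta'|\le C\sqrt\Theta$.
\end{proof}

The weights prevent a sequence from coming to rest in $\Gamma_r$.

\begin{lemma}\label{lem:res}
Let $x\in\Gamma_r$ and $j=j(x)<n$. Then $\res_R(x)\ge\mu\tau p_j/16$. Moreover,
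$|t-\eta/\|x\||\le\res_R(x)$. If $\res_R(x)\le\mu/16$, then $w$ is supported in
$\{i:|i-j|\le2\}$.
\end{lemma}

\begin{proof}
Let $\eps=\res_R(x)=\|\nabla\D(x)+\xi\|$ with $\xi\in N_R(x)$, and put $\mu'=\|\xi\|_\infty$.
Since $u_5,u_6>0$, the vector $\xi$ is orthogonal to $(g,0)$ by \eqref{eq:normal}. The component
of $\nabla\D(x)$ in this direction is $(t-\eta/\|x\|)\zeta$. As $\zeta\ge1$, we obtain
$|t-\eta/\|x\||\le\eps$.

For the other assertions we may assume that $\eps\le\mu/16$. Put $h=\kappa T^\omega w$, and let
$\xi_i$ denote the entries of the $w$-part of $\xi$. The $w$-part of $\nabla\D(x)$ is
$(t-\eta/\|x\|)w-h$. Hence
\begin{equation}\label{eq:kkt}
|\xi_i-h_i|\le2\eps\qquad\text{for all }i.
\end{equation}
Let $w^0$ be the $w$-part of a nearest point of $\Gamma$, and put $h^0=\kappa Tw^0$. Then
$h^0\ge0$, $h^0_j=\mu$, and
\[
\|h-h^0\|\le\kappa(4r+7\tau m)\le\mu/4 .
\]

Since $w_j>0$, \eqref{eq:normal} and \eqref{eq:kkt} give $\mu'\ge h_j-2\eps\ge5\mu/8$. If
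$w_i<0$ for some $i$, then $-\mu'\ge h_i-2\eps\ge-3\mu/8$, which is impossible. Thus $w\ge0$.
On the support of $w$ we have $h_i\ge\mu'-2\eps\ge\mu/2$. There $h^0_i>0$, and so $|i-j|\le2$.

Finally, let $i\le j$ be the first index in the support of $w$. Then
\[
h_i=\kappa\omega_i(\omega_iw_i+\omega_{i+1}w_{i+1}),\qquad
h_{i+1}\ge\frac{\omega_{i+1}}{\omega_i}\,h_i .
\]
By \eqref{eq:kkt}, $h_{i+1}\le\mu'+2\eps\le h_i+4\eps$. Therefore
$4\eps\ge\frac{\tau p_i}{2}h_i\ge\mu\tau p_j/4$.
\end{proof}

\subsection{The number of iterations}

Fix $\tau=\min\{1/100,\ c_0r^2/12\}$. Let $\bar x$ be the point of $\Gamma$ with
$w=(m,0,0,\dots)$. By \eqref{eq:core}, $\D(\bar x)\le1$. Choose $r_1=r_1(\eta,\nu)\in(0,r/2]$ so
small that $\D(x)\le\D(\bar x)+\tau$ for $\|x-\bar x\|\le r_1$. Our starting points are those in
\[
V=\{x\in B_R:\|x-\bar x\|\le r_1\}.
\]

\begin{lemma}\label{lem:slow}
Let $\{x^k\}\subset B_R$ be a finite or infinite sequence that starts in $V$ and satisfies
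\eqref{eq:dec}. Then $x^k\in\Gamma_r$ and $j(x^k)\le3+\sqrt k$ for all $k$.
\end{lemma}

\begin{proof}
We have $\D(x^0)\le2$, and $\D\ge-27$ on $B_R$. By \eqref{eq:dec} and \eqref{eq:L},
\begin{equation}\label{eq:steps}
\sum_k\|x^{k+1}-x^k\|^2\le\frac{29}{\nu L}\le\frac{r^2}{4}.
\end{equation}
Suppose that $\dist(x^k,\Gamma)\le r/2$, as is true for $k=0$. Then $x^{k+1}\in\Gamma_r$ by
\eqref{eq:steps}. Lemma \ref{lem:growth} gives
\[
c_0\dist(x^{k+1},\Gamma)^2\le\D(x^{k+1})+\tau-D_0\le\D(\bar x)+2\tau-D_0\le3\tau .
\]
So $\dist(x^{k+1},\Gamma)\le r/2$, and the first assertion follows by induction.

We have $j(x^0)=1$. By \eqref{eq:j} and \eqref{eq:steps}, the index $j(x^k)$ changes by at most
$1$ in each step. Consider the iterates at which it first equals $1,3,5,\dots$. By
\eqref{eq:j}, consecutive ones are more than $r$ apart. By \eqref{eq:steps} and the
Cauchy--Schwarz inequality, the first $k$ steps have total length at most $r\sqrt k/2$. This
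proves the second assertion.
\end{proof}

\begin{theorem}\label{thm:lower}{\rm(Lower bound for PG)}
Let $\alpha\ge\beta>0$ and $\nu>0$. There are positive constants $L,H,\sigma,\rho,R,r_1,c$,
depending only on $\alpha,\beta,\nu$, with the following property. For every sufficiently small
$\eps$ there are a problem of dimension $O(\eps^{-1})$, with $\|A\|^2=L$ and
$\|y^\delta\|=H$, and a point $\bar x\in B_R$, such that the following hold for all
$x^0\in B_R$ with $\|x^0-\bar x\|\le r_1$.

{\rm (i)} The only stationary point of $\J$ is its minimizer $x^*$, and $\|x^*\|_1=R$. Moreover,
$\J(x^0)\le\J(0)-\sigma$ and $\{\J\le\J(x^0)\}\subset B_\rho$.

{\rm (ii)} Under {\rm (A1)}, ST converges linearly from $x^0$ to $x^*$, and
$\res_\alpha(z^k)\le\eps$ after $O(\log(1/\eps))$ iterations. The constants depend only on
$\alpha,\beta,\nu,\lambda$.

{\rm (iii)} Every sequence in $B_R$ that starts at $x^0$ and satisfies \eqref{eq:dec} has
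\[
\res_R(x^k)>\eps\qquad\text{for all }k\le c\,\eps^{-2}.
\]
For $\nu=1/4$, this applies to PG-GCGM under {\rm (A2)} and to PG-SF under {\rm (A3)}.
\end{theorem}

\begin{proof}
We use \eqref{eq:problem} with $n=\lfloor\mu\tau/(32\eps)\rfloor$ and $p_i=1/n$. Since
$\J(x^0)\le\D(x^0)+R\le29$, part (i) follows from Lemma \ref{lem:easy} and \eqref{eq:L}.

For (ii), put $\Delta_k=\J(z^k)-\J(x^*)$. By \eqref{eq:sd} and Lemma \ref{lem:easy},
$(1+b/C)\Delta_k\le\Delta_{k-1}$. By Lemma \ref{lem:descent}, both $\res_\alpha(z^k)^2$ and
$\|z^k-x^k\|^2$ are bounded by a multiple of $\Delta_{k-1}$, so they decay geometrically. Hence
$x^k$ and $z^k$ converge linearly to a stationary point, which must be $x^*$.

For (iii), let $k\le(n-4)^2$. By Lemma \ref{lem:slow}, $x^k\in\Gamma_r$ and $j(x^k)<n$. By Lemma
\ref{lem:res}, $\res_R(x^k)\ge\mu\tau/(16n)\ge2\eps$.
\end{proof}

The trial points $z^k$ of PG-GCGM obey the same bound for $k+1\le c\,\eps^{-2}$, because the
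finite sequence $x^0,\dots,x^k,z^k$ also satisfies \eqref{eq:dec}. In $\ell_2$, one problem serves
for all tolerances, up to a logarithmic factor.

\begin{theorem}\label{thm:l2}{\rm(A single problem in $\ell_2$)}
Let $\alpha\ge\beta>0$. There are a bounded operator on $\ell_2$, data $y^\delta$ and a starting
point for which {\rm (i)} and {\rm (ii)} of Theorem \ref{thm:lower} hold, while both PG methods,
under Assumption \ref{ass} and with the exact radius, satisfy
\[
\res_R(x^k)\ge\frac{c}{\sqrt{k+1}\,\log^2(k+2)}\qquad(k\ge0).
\]
For PG-SF, and for PG-GCGM with $s^k=1$, no subsequence converges in norm, and no weak cluster
point is stationary for \eqref{eq:C}.
\end{theorem}

\begin{proof}
Take $\nu=1/4$, $n=\infty$, and $p_i$ proportional to $1/(i\log^2(i+1))$. Parts (i) and (ii)
are proved as before. The residual bound follows from Lemmas \ref{lem:res} and \ref{lem:slow}.

For the two methods named last, $\res_R(x^k)\to0$ by Lemma \ref{lem:descent}. Lemma
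\ref{lem:res} then shows that $j(x^k)\to\infty$, $w^k\rightharpoonup0$ and $\|x^k\|\to15$. Since
$\|w^k\|\ge m/4$, every weak cluster point has the form $(u,0)$ with $\|u\|<15$. It is therefore
not a norm limit. It also has $u_5,u_6>0$ and $\zeta\ge1$. As in Lemma \ref{lem:res}, its
residual is at least $|t-\eta/\|u\||>0$.
\end{proof}

\begin{remark}\rm
The examples lie in the parameter regime of \cite{DH20}. For $a>0$, the substitution
$(A,y^\delta,x,\lambda)\mapsto(A/a,\,ay^\delta,\,a^2x,\,\lambda/a^2)$ preserves $\alpha$,
$\beta$, the residuals and the iterations, so $\|A\|$ can be given any positive value. The data
in \eqref{eq:problem} are a perturbation of $Ax^\dagger$, where $x^\dagger=(u(1),0)$ has five
nonzero entries. After normalizing to $\|A\|=1$, the noise level is $\delta=\alpha\|q\|$, which
lies between $0.9\beta$ and $\beta$.
\end{remark}

\begin{remark}\rm
In these examples the PG iterates stay in $\Gamma_r$. They therefore never approach $x^*$, and
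their residual $\res_\alpha$ stays bounded away from zero. Theorem \ref{thm:lower} shows that
they are slow even when any $\eps$-stationary point of \eqref{eq:C} is accepted. It makes no
claim about non-monotone methods, which need not satisfy \eqref{eq:dec}.
\end{remark}

\end{document}
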